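\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\SVM}{{\rm SVM}}
\newcommand{\sign}{{\rm sign}}

\title{Counting with Gaussian Weights: A Short Proof of the\\
Optimal SVM Margin Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that the hard-margin SVM has risk
$O((r^2/\gamma^2+\log(1/\delta))/n)$ with probability $1-\delta$, where $r$
and $\gamma$ are the radius and margin of the $n$ training points. The bound
is known to reduce to a counting problem, which we solve by maximizing a sum
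of Gaussian weights and perturbing the maximizer. The proof uses no duality,
entropy, or sample compression, and it covers the SVM with an unpenalized
bias term.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\citet{HK21} stated an optimal PAC margin bound for the \emph{Support Vector
Machine} (SVM): outside an event of probability $\delta$, whenever an i.i.d.\
sample $S$ of size $n$ has radius $r$ and is separable with margin $\gamma$,
\[
R_P(\SVM(S))
= O\!\left(\frac1n\left(\frac{r^2}{\gamma^2}+\log\frac1\delta\right)\right).
\]
Their argument represents SVM as a stable compression scheme, in the sense of
\citet{BHMZ20}, of size $r^2/\gamma^2$. This size estimate rests on a claim
about support vectors that is false in general (see
Remark~\ref{rem:essential}).

Recently, \citet{HK26} gave a proof avoiding that claim, for the
\emph{homogeneous} SVM, which has no bias term. Theirs is the only complete
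earlier proof we know of. It reduces the bound to a deterministic question: in
how many ways can $k$ points be deleted from a data set so that the SVM trained
on the rest has a large margin, yet errs on all $k$ of them? They answer it by
bounding the entropy of a random deletion set. An identity for the KKT
multipliers selects a point to condition on, a variance decomposition measures
the progress made, and a scalar inequality compares this progress with the
binary entropy. An induction over distributions of deletion sets, with two
cases and a concave potential, then assembles these estimates.

Here we keep the reduction and give a direct proof of the count. Writing $w_B$
for the SVM weight vector after the set $B$ is deleted, we consider
\[
Z_t=\max_{A,\,v}\; 2^{|A|}\sum_{B\supseteq A}e^{-t\|w_B-v\|^2}.
\]
For small $t$ this controls the number of deletion sets, while for large $t$
it sees only one of them. Draw $B$ in proportion to the terms of the maximal
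sum. Because neither enlarging $A$ nor moving $v$ improves the maximum, the
average separator violates the constraints outside $A$ by an amount
exponentially small in $t$. Each $w_B$ is the shortest vector satisfying its
own constraints, so the variance of $w_B$ is exponentially small too, and $Z_t$
hardly decreases as $t$ grows. Apart from Jensen's inequality, the only tool
needed is the first-order condition for the shortest vector in a convex set.

The argument also handles the bias term, by the pigeonhole principle, and so
proves the bound for the algorithm considered by \citet{HK21}. Appending a
constant coordinate to the data would not achieve this, since it penalizes the
bias and thereby changes the classifier.

Several ideas are borrowed. We take from \citet{HK26} the deletion problem and
its link to the moments of the risk, the idea of bounding the variance of $w_B$
through the constraint violations of its mean, and the special treatment of
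points deleted with probability above $1/2$. Counting of this kind goes back to
leave-one-out analysis \citep{VC74} and to \citet{CS89}. Choosing $A$ by
maximization is the usual way of passing to a ``spread'' set family, as in
\citet{ALWZ21}. Accumulating variances along ever sharper Gaussian weights is
in the spirit of the I-MMSE formula \citep{GSV05} and of stochastic
localization \citep{Eldan13}, although our center $v$ is optimized rather than
random. The proof invokes no result from any of these works.

\section{Main Result}
\label{sec:main}

We begin by fixing notation and stating the bound formally.

\subsection{Notation}

Let $P$ be a distribution on $\R^d\times\{-1,1\}$, and write
$R_P(h)=P((x,y):h(x)\ne y)$ for the \emph{risk} of a classifier $h$. The
\emph{score} of $(w,b)\in\R^d\times\R$ at an example $(x,y)$ is
$y(w\cdot x+b)$. A data set is a nonempty finite sequence of examples, and it
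is \emph{separable} if some $(w,b)$ has positive score at all of them. We put
$[m]=\{1,\ldots,m\}$ and $\log(x)=\max\{\ln(x),1\}$.

\subsection{The Optimal Margin Bound for SVM}

The \emph{radius} and \emph{margin} of a separable data set $S$ are
\[
r(S)=\max_{(x,y)\in S}\|x\|,
\qquad
\gamma(S)=\sup_{\|w\|=1,\;b\in\R}\ \min_{(x,y)\in S}y(w\cdot x+b).
\]
If both labels occur in $S$, the supremum is attained at a unique pair
$(\hat w,\hat b)$, and $\SVM(S)$ is the classifier
$x\mapsto\sign(\hat w\cdot x+\hat b)$. If only one label occurs, then
$\gamma(S)=\infty$ and $\SVM(S)$ predicts that label everywhere.

A rate of $r^2/(\gamma^2n)$ in expectation is due to \citet{VC74}. Uniform
convergence yields high-probability bounds with extra logarithmic factors
\citep{SBWA98,GKL20}. In sufficiently high dimension, no learner can improve on
the following bound by more than a constant factor \citep[see][]{HK19}.

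\paragraph{Our contribution.}
We give a self-contained proof of Theorem~1 of \citet{HK21}, which reads as
follows. Both $r$ and $\gamma$ are empirical, and nothing is assumed about $P$.

\begin{theorem}
\label{thm:main}
Fix a distribution $P$, an integer $n\ge1$, and $\delta\in(0,1)$, and draw
$S\sim P^n$. With probability at least $1-\delta$, either $S$ is not separable
or
\[
R_P(\SVM(S))
=O\!\left(\frac{r(S)^2}{\gamma(S)^2}\,\frac1n
+\frac1n\log\!\left(\frac1\delta\right)\right),
\]
where the implied constant is universal.
\end{theorem}

Section~\ref{sec:count} proves the counting theorem, and
Section~\ref{sec:svm} deduces Theorem~\ref{thm:main} with explicit constants.

\section{Definitions and a Counting Theorem for Deletion Sets}
\label{sec:count}

We use the standard normalization of SVM. For separable $S$, let
$(w_S,b_S)=(\hat w,\hat b)/\gamma(S)$ if both labels occur, and let
$(w_S,b_S)=(0,y)$ if every label is $y$. In both cases
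$\|w_S\|=1/\gamma(S)$, and $(w_S,b_S)$ has score at least $1$ throughout $S$.

Call $w$ \emph{feasible} for $S$ if, for some $b$, the pair $(w,b)$ has score
at least $1$ throughout $S$. The feasible vectors form a convex set, and by the
definition of $\gamma(S)$ none is shorter than $w_S$. Differentiating the
squared norm along the segment from $w_S$ to $w$ therefore gives
\begin{equation}
\label{eq:projection}
w_S\cdot w\ \ge\ \|w_S\|^2\qquad\text{for every $w$ feasible for $S$.}
\end{equation}
Also, a positive example forces $b_S\ge-r(S)\|w_S\|$ and a negative one forces
$b_S\le r(S)\|w_S\|$. Allowing for the one-label case, we have
\begin{equation}
\label{eq:bias}
|b_S|\ \le\ \max\{1,\ r(S)\|w_S\|\}.
\end{equation}

The next notion is adapted from \citet{HK26}.

\begin{definition}
\label{def:admissible}
Fix integers $n,K\ge1$ and $k\ge0$, and a data set
$U=((x_i,y_i))_{i=1}^{n+k}$, not necessarily separable. For
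$B\subseteq[n+k]$ with $|B|=k$, let $S=((x_i,y_i))_{i\notin B}$. When $S$ is
separable, write $w_B,b_B,r_B$ for $w_S,b_S,r(S)$. We call $B$ an
\emph{admissible deletion set} if $S$ is separable,
\[
r_B^2\|w_B\|^2\le K,
\qquad\text{and}\qquad
y_i(w_B\cdot x_i+b_B)\le0\quad\text{for all }i\in B.
\]
\end{definition}

For admissible $B$, the score of $(w_B,b_B)$ is thus at most $0$ at deleted
points and at least $1$ at all other points of $U$.

\begin{theorem}
\label{thm:count}
There are at most $24K(k+1)\,2^ke^{5K}$ admissible deletion sets.
\end{theorem}

\begin{proof}
For admissible $B$, the radius $r_B$ is among the $k+1$ largest of the norms
$\|x_i\|$, and $b_B\in[-K,K]$ by \eqref{eq:bias}. So the admissible sets split
into at most $24K(k+1)$ nonempty families, in each of which $r_B$ is constant
and $b_B$ stays in an interval of length $1/12$. Fix one such family $\F$. We
will show that $|\F|\le2^ke^{5K}$.

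Dividing every $x_i$ by the common radius multiplies each $w_B$ by that radius,
and changes no bias or score. Hence we may assume that every $B\in\F$ has
\[
\|w_B\|^2\le K
\qquad\text{and}\qquad
\|x_i\|\le1\quad\text{for all }i\notin B.
\]
(If the common radius is $0$, then every $w_B=0$ and this holds already.)

For each integer $t\ge1$, define
\begin{equation}
\label{eq:Z}
Z_t=\max_{A\subseteq[n+k],\ v\in\R^d}\
2^{|A|}\sum_{B\in\F:\,B\supseteq A}e^{-t\|w_B-v\|^2}.
\end{equation}
The maximum exists, since each sum is continuous in $v$ and vanishes at
infinity. Taking $A=\emptyset$ and $v=0$ gives $Z_1\ge|\F|e^{-K}$. For distinct
$B,B'\in\F$, comparing their scores at an index in $B\setminus B'$ gives
$\|w_B-w_{B'}\|\ge11/12$. So at most one $w_B$ lies within distance $1/3$ of
any given $v$. Since the sum is empty when $|A|>k$, it follows that
$Z_t\le2^k(1+|\F|e^{-t/9})$.

We claim that, for every $t\ge1$,
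\begin{equation}
\label{eq:step}
Z_{t+1}\ \ge\ e^{-\eps_tK}Z_t,
\qquad\text{where }\eps_t=2\,(2/3)^t.
\end{equation}
As $\sum_{t\ge1}\eps_t=4$, the claim yields
$|\F|e^{-5K}\le Z_t\le2^k(1+|\F|e^{-t/9})$ for all $t$, and letting
$t\to\infty$ proves the theorem. We establish \eqref{eq:step} in three steps.

\medskip\noindent\emph{Perturbing the maximizer.}
Fix $t$ and a pair $(A,v)$ attaining \eqref{eq:Z}. Draw $B$ from
$\{B\in\F:B\supseteq A\}$ with probability proportional to
$e^{-t\|w_B-v\|^2}$. Adding a new index $i$ to $A$ multiplies the objective in
\eqref{eq:Z} by $2\Pr(i\in B)$. Replacing $v$ by $v+u/2$ multiplies it by
$\E\,e^{t(w_B-v)\cdot u-t\|u\|^2/4}$. Neither factor can exceed $1$, so
\begin{align}
\Pr(i\in B)&\le1/2 &&\text{for all }i\notin A,\label{eq:half}\\
\E\,e^{t(w_B-v)\cdot u}&\le e^{t\|u\|^2/4} &&\text{for all }u\in\R^d.
\label{eq:subgaussian}
\end{align}
For $u=\E w_B-v$, Jensen's inequality turns \eqref{eq:subgaussian} into
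$\|u\|^2\le\|u\|^2/4$. Thus $v=\E w_B$.

\medskip\noindent\emph{The mean is nearly feasible.}
Fix $i\notin A$, and consider the random score $s=y_i(w_B\cdot x_i+b_B)$. By
\eqref{eq:half}, we have $i\notin B$ with probability at least $1/2$, so
$\|x_i\|\le1$ and $\E e^{ts}\ge e^t/2$. Write
\[
s=(w_B-v)\cdot y_ix_i+y_i(v\cdot x_i+b_B),
\]
and note that the last term stays in an interval of length $1/12$. Applying
\eqref{eq:subgaussian} with $u=\pm y_ix_i$, we get
\[
\tfrac12e^t\;\E e^{-ts}\ \le\ \E e^{ts}\;\E e^{-ts}
\ \le\ e^{t/4}\,e^{t/4}\,e^{t/12}.
\]
Hence $\E e^{-ts}\le2e^{-5t/12}\le\eps_t$, because $e^{5/12}>3/2$. Now either
$s\ge1$ or $s\le0$, and in both cases $1-s\le e^{-ts}$, since $t\ge1$.
Therefore $\E s\ge1-\eps_t$. In other words, the pair $(v,\E b_B)$ has score at
least $1-\eps_t$ at every index outside $A$.

\medskip\noindent\emph{The variance is small.}
If $\eps_t<1$, the previous step shows that $v/(1-\eps_t)$ is feasible for the
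data remaining after any $B\supseteq A$ is deleted. By \eqref{eq:projection},
$w_B\cdot v\ge(1-\eps_t)\|w_B\|^2$, and taking expectations gives
$\|v\|^2\ge(1-\eps_t)\,\E\|w_B\|^2$. This last inequality is trivial if
$\eps_t\ge1$. So in either case
\[
\E\|w_B-v\|^2=\E\|w_B\|^2-\|v\|^2\le\eps_t\,\E\|w_B\|^2\le\eps_tK.
\]
Using the same pair $(A,v)$ in the definition of $Z_{t+1}$, and then Jensen's
inequality, we obtain
\[
Z_{t+1}\ \ge\ Z_t\;\E e^{-\|w_B-v\|^2}\ \ge\ Z_t\,e^{-\eps_tK},
\]
which is \eqref{eq:step}.
\end{proof}

\section{Proof of the Optimal PAC Margin Bound}
\label{sec:svm}

We now pass from the count to the risk by the ghost-sample identity used by
\citet{HK26}. Theorem~\ref{thm:main} is a direct consequence of the following
explicit version.

\begin{theorem}
\label{thm:full}
Fix a distribution $P$, an integer $n\ge1$, and $\delta\in(0,1)$, and draw
$S\sim P^n$. With probability at least $1-\delta$, either $S$ is not separable
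or
\[
R_P(\SVM(S))\le\frac4n\left(6\,\frac{r(S)^2}{\gamma(S)^2}+11
+\ln\!\left(\frac1\delta\right)\right).
\]
\end{theorem}

\begin{proof}
For separable $S$, let $L=P((x,y):y(w_S\cdot x+b_S)\le0)$, so that
$R_P(\SVM(S))\le L$; otherwise let $L=0$. For an integer $K\ge1$, let $G_K$ be
the event that $S$ is separable and $r(S)^2/\gamma(S)^2\le K$.%
\footnote{The map $S\mapsto(w_S,b_S)$ and its domain are semialgebraic, so
everything here is measurable.}

Fix $k\ge0$ and draw $U\sim P^{n+k}$. For a fixed set $B$ of $k$ indices, the
examples outside $B$ are distributed as $S$, and those in $B$ are $k$ further
independent draws from $P$. Thus $B$ is admissible with probability
$\E[\ind_{G_K}L^k]$. Summing over $B$ and applying Theorem~\ref{thm:count},
\[
\frac{n^k}{k!}\,\E[\ind_{G_K}L^k]
\ \le\ \binom{n+k}{k}\E[\ind_{G_K}L^k]
\ \le\ 24K(k+1)\,2^ke^{5K}.
\]
Divide by $4^k$ and sum over $k\ge0$. Since $\sum_{k\ge0}(k+1)2^{-k}=4$,
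\[
\E\!\left[\ind_{G_K}e^{nL/4}\right]\le96Ke^{5K}.
\]
By Markov's inequality and $96<e^5$,
\[
\Pr\!\left(G_K\ \text{ and }\ \frac{nL}{4}>6K+5+\ln\frac1\delta\right)
\le Ke^{-K}\delta.
\]
As $\sum_{K\ge1}Ke^{-K}=e/(e-1)^2<1$, with probability at least $1-\delta$ none
of these events occurs. For separable $S$, the choice
$K=\lfloor r(S)^2/\gamma(S)^2\rfloor+1$ then gives the stated bound.
\end{proof}

\begin{remark}
\label{rem:homogeneous}
The same proof applies to the homogeneous SVM: fix every bias at $0$ and let
$w_S$ be the shortest feasible vector. There $r^2/\gamma^2\ge1$, so the risk is
at most $\frac{68}{n}(r^2/\gamma^2+\ln(1/\delta))$. The corresponding constant
in \citet{HK26} is $648$.
\end{remark}

\begin{remark}
\label{rem:essential}
The proof of Theorem~19 of \citet{HK21} asserts that at most $r^2/\gamma^2$
points of a separable data set are \emph{essential}, meaning that removing the
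point changes the SVM classifier. For a counterexample, let $n\ge4$ be even,
let $e_0,\ldots,e_n$ be orthonormal, let half of the labels $y_1,\ldots,y_n$ be
positive, and put $x_i=y_i(e_0+e_i)$. Averaging the $n$ constraints shows that
every feasible $w$ has $w\cdot(e_0+\frac1n\sum_{i=1}^ne_i)\ge1$. The shortest
solution of this inequality is feasible with $b=0$, so
\[
w_S=\frac{1}{n+1}\Bigl(ne_0+\sum_{i=1}^ne_i\Bigr),
\qquad
\frac{r^2}{\gamma^2}=\frac{2n}{n+1}<2.
\]
Yet removing the $i$th point makes the $e_i$ coordinate of the solution vanish,
so all $n$ points are essential. The numerical constants in that Theorem~19
(the bound of Theorem~\ref{thm:full} with $1$ in place of $11$, and a sharper
variant for $r^2/\gamma^2<n/2$) are derived from this assertion, and we do not
claim them.
\end{remark}

\end{document}
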